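# Sure Screening via Sliced-Wasserstein Dependency: A One-Sided Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the sure screening theorem of Li, Yu, and Meng (2023) for the sliced-Wasserstein dependency. An active feature is lost only when its dependency is underestimated, so a lower deviation bound suffices. We bound the empirical dependency from below by a single average of bounded, independent real random variables and apply Chernoff's method. The argument uses no convergence rate for empirical measures and no empirical process theory. It covers both tail conditions of the original theorem at once, and it shows that bounded second moments already permit $\log d=o(n^{1-2c_2})$ for $d$ features with signals of order $n^{-c_2}$. We also give an elementary proof of the companion rank consistency theorem under its original hypotheses.

**KEYWORDS:** Heavy tails; Lower deviation; Optimal transport; Rank consistency; Sure screening

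## 1. Introduction

Many datasets contain far more features than observations, and most of these features carry no information about the response. A common first step is to score each feature separately and discard those with low scores. Fan and Lv (2008) introduced the basic guarantee for this step, the sure screening property: with probability tending to one, no active feature is discarded. Their score was the Pearson correlation. Model-free scores followed, including the distance correlation (Li, Zhong, and Zhu 2012) and the projection correlation (Liu et al. 2022).

Li, Yu, and Meng (2023), henceforth LYM, proposed a score based on optimal transport that can be computed by sorting. It is the sliced-Wasserstein distance between the joint law of a feature and the response and the product of their marginals. Their main result, Theorem 5, gives sure screening in exponential dimension under sub-Weibull tails, and in polynomial dimension under a moment of order $q>2$. Their Theorem 6 gives rank consistency. More recently, Cheng, Li, and Ke (2026) avoided moment conditions by using a different statistic, a Wasserstein distance computed from Gaussianized ranks.

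Such results are usually derived from a bound on the absolute error of the score. For the sliced-Wasserstein dependency, the shortest argument of this kind that we can assemble from the literature has three steps. First, the triangle inequality reduces the error to distances between empirical and population measures. Second, the means of these distances are shown to be $O(n^{-1/2})$ (Xu and Huang 2022, Corollary 1). Third, their fluctuations are controlled by a concentration theorem for unbounded variables, one for each tail condition (Adamczak 2008; Einmahl and Li 2008; see also Dedecker and Fan 2015). The two dimension ranges in LYM have the form that this route produces. Their own proofs are in a supplement that we have not seen, so our comparison of methods is with this route.

Our proof of sure screening omits all three steps. The empirical dependency is the integral of the absolute value of a random function. It can only decrease if we restrict the integral to a bounded window and replace the absolute value by multiplication with a deterministic sign. What remains is an average of bounded, independent scalars. Large observations need no separate treatment, because the discarded part of the integral is nonnegative.

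The ingredients have precedents. The integral representation is due to Vallender (1974) in one dimension. Its sliced form for paired samples appears in Xu and Huang (2022, Proposition 1), where the same sign enters the limit law, and the same indicator differences appear in Theorem 4 of LYM. Bounding a Wasserstein distance below by one test function is the easy half of Kantorovich–Rubinstein duality. Dedecker and Merlevède (2019) use such a bound, and also split the distance into a bounded region and its complement. That nonnegative quantities can have light lower tails under weak moment conditions is known from Maurer (2003) and Oliveira (2016). Truncation at a level set by the desired accuracy is familiar from robust mean estimation (Bubeck, Cesa-Bianchi, and Lugosi 2013). Our contribution is to combine these ideas for the unmodified statistic of LYM. We know of no earlier proof of their theorem along these lines.

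Section 2 recalls the statistic and the screening rule. Section 3 states the conditions and results, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Sliced-Wasserstein Distance

Let $\mu$ and $\nu$ be probability measures on $\mathbb R$ with finite first moments and distribution functions $F_\mu$ and $F_\nu$. Their 1-Wasserstein distance satisfies (Vallender 1974)

$$
W_1(\mu,\nu)=\int_0^1|F_\mu^{-1}(s)-F_\nu^{-1}(s)|\,ds=\int_{\mathbb R}|F_\mu(t)-F_\nu(t)|\,dt. \tag{1}
$$

Both integrals measure the area between the two graphs. For probability measures on $\mathbb R^m$ with finite first moments, the sliced distance (Rabin et al. 2011) is

$$
SW_1(\mu,\nu)=\int_{\mathbb S^{m-1}}W_1(\mu_{\mathbf u},\nu_{\mathbf u})\,d\sigma(\mathbf u).
$$

Here $\sigma$ is the uniform probability measure on the unit sphere, and $\mu_{\mathbf u}$ is the image of $\mu$ under $\mathbf z\mapsto\langle\mathbf u,\mathbf z\rangle$. As in the theory of LYM (their Section 4.2), this integral is treated as exact.

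### 2.2. Sliced-Wasserstein Dependency Screening

Let $\mathbf x=(X_1,\dots,X_d)$ be the features and $\mathbf y\in\mathbb R^{d_y}$ the response. Let $\mathcal A\subset\{1,\dots,d\}$ index the active features, those on which the conditional law of $\mathbf y$ given $\mathbf x$ depends. The dimension $d_y$ is fixed, $d=d_n\to\infty$, and the law of $(\mathbf x,\mathbf y)$ may vary with $n$.

We observe $2n$ independent copies of $(\mathbf x,\mathbf y)$, split into halves $\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ and $\{(\tilde{\mathbf x}_i,\tilde{\mathbf y}_i)\}_{i=1}^n$. For feature $k$, put

$$
\mathbf z_{ik}=(X_{ik},\mathbf y_i),\qquad \tilde{\mathbf z}_{ik}=(\tilde X_{ik},\mathbf y_i),\qquad R_{ik}=|X_{ik}|+|\tilde X_{ik}|+\|\mathbf y_i\|_1 .
$$

Thus $\mathbf z_{ik}$ has the joint law of $(X_k,\mathbf y)$, and the law of $\tilde{\mathbf z}_{ik}$ is the product of the two marginals.

The dependency $\omega_k=\mathrm{SWD}_1(X_k,\mathbf y)$ is the $SW_1$ distance between these two laws. Its estimate $\hat\omega_k=\widehat{\mathrm{SWD}_1}(X_k,\mathbf y)$ is the $SW_1$ distance between the empirical measures of $\{\mathbf z_{ik}\}_{i=1}^n$ and $\{\tilde{\mathbf z}_{ik}\}_{i=1}^n$. Given constants $c_1>0$ and $0\le c_2<1/2$, the selected set is

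$$
\widehat{\mathcal A}_1=\{k:\hat\omega_k\ge c_1n^{-c_2}\}.
$$

## 3. Theoretical Results

Write $\|\xi\|_{\psi_\alpha}=\inf\{C>0:\mathbb E\exp((|\xi|/C)^\alpha)\le2\}$. All constants in the following conditions are independent of $n$ and $d$.

**Condition A.**

- **(A0)** $\max_k\mathbb E R_{1k}^2\le V$ for some $V>0$.
- **(A1)** $\max_k\|X_k\|_{\psi_\alpha}<M$ and $\big\|\|\mathbf y\|_1\big\|_{\psi_\alpha}<M$ for some $\alpha\in(0,1]$ and $M>0$.
- **(A2)** $\max_k\mathbb E|X_k|^q<M$ and $\mathbb E\|\mathbf y\|_q^q<M$ for some $q>2$ and $M>0$.

Conditions (A1) and (A2) are those of LYM. Condition (A0) says only that the features and the response have uniformly bounded second moments, so it follows from either of them.

**Condition B.**

- **(B1)** $\min_{k\in\mathcal A}\omega_k\ge2c_1n^{-c_2}$.
- **(B2)** $\liminf_{d\to\infty}\big(\min_{k\in\mathcal A}\omega_k-\max_{k\notin\mathcal A}\omega_k\big)\ge2c_3$ for some $c_3>0$.

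These signal conditions are also those of LYM. Our first result says that the empirical dependency rarely falls far below its target, even for heavy-tailed data.

**Theorem 1 (Lower deviation).** Under (A0), for every $n$, $k$ and $\delta>0$,

$$
\Pr(\hat\omega_k\le\omega_k-\delta)\le\exp\Big(-\frac{n\delta^2}{64V}\Big).
$$

A union bound turns this into the main result. Cases (I) and (II) below make up Theorem 5 of LYM.

**Theorem 2 (Sure screening).** Under (A0) and (B1),

$$
\Pr(\mathcal A\subset\widehat{\mathcal A}_1)\ge1-|\mathcal A|\exp\Big(-\frac{c_1^2\,n^{1-2c_2}}{64V}\Big). \tag{2}
$$

Hence $\Pr(\mathcal A\subset\widehat{\mathcal A}_1)\to1$ whenever $\log d=o(n^{1-2c_2})$. In particular, this convergence holds under (B1) in each of the following cases.

(I) Condition (A1) holds and, for some $\epsilon>0$,
$$\log d=o\Big(\frac{n^{\min\{1-2c_2-2\epsilon,\ \alpha(1-c_2-\epsilon)\}}}{\log(1+n)}\Big).$$

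(II) Condition (A2) holds and, for some $\epsilon>0$, $d=o(n^{q-1-qc_2-q\epsilon})$.

**Remark 1.** Theorem 1 has no two-sided analogue. Under (A2), the probability $\Pr(\hat\omega_k\ge\omega_k+\delta)$ may decay only polynomially in $n$, as an example in the Appendix shows. Heavy tails can thus inflate the scores of inactive features. Like the original theorem, Theorem 2 makes no claim about the size of $\widehat{\mathcal A}_1$.

To rank the features correctly one must also control overestimation, and here the two tail conditions do play different roles. The next result is Theorem 6 of LYM.

**Theorem 3 (Rank consistency).** Assume (B2) and one of the following, for some $\epsilon_0>0$.

(I) Condition (A1) holds and $\log d=o(n^{\min\{1-2\epsilon_0,\ \alpha(1-\epsilon_0)\}})$.

(II) Condition (A2) holds and $d=o(n^{q-q\epsilon_0-2})$.

Then, almost surely,

$$
\liminf_{n\to\infty}\Big(\min_{k\in\mathcal A}\hat\omega_k-\max_{k\notin\mathcal A}\hat\omega_k\Big)\ge2c_3>0.
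$$

## 4. Conclusion

Sure screening for the sliced-Wasserstein dependency reduces to a Chernoff bound for one bounded scalar average. This reduction removes the distinction between sub-Weibull and polynomial tails, and it allows exponentially many features under second moments alone. Stronger tail conditions enter only when inactive features must be kept from receiving large scores, as in rank consistency.

## Appendix: Proofs

### Notation

Fix a feature $k$ and drop it from the subscripts. Define

$$
h_i(\mathbf u,t)=\mathbf 1\{\langle\mathbf u,\mathbf z_i\rangle\le t\}-\mathbf 1\{\langle\mathbf u,\tilde{\mathbf z}_i\rangle\le t\},\qquad \bar h=\frac1n\sum_{i=1}^nh_i,\qquad h=\mathbb Eh_1 .
$$

Although $\mathbf z_i$ and $\tilde{\mathbf z}_i$ share $\mathbf y_i$, the pairs $(\mathbf z_i,\tilde{\mathbf z}_i)$ are iid, and hence so are the $h_i$. Unless another measure is shown, integrals are with respect to $d\sigma(\mathbf u)\,dt$. We have

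$$
\omega=\int|h|,\qquad \hat\omega=\int|\bar h|,\qquad |h_i(\mathbf u,t)|\le\mathbf 1\{|t|\le R_i\}. \tag{3}
$$

The identities follow from (1). The inequality holds because both projections lie in $[-R_i,R_i]$, and it justifies the uses of Fubini's theorem below.

Since $e^x\le1+x+x^2$ for $|x|\le1$, and $1+x\le e^x$ for all $x$, every random variable $\zeta$ with $|\zeta|\le1$ satisfies

$$
\mathbb Ee^{\zeta-\mathbb E\zeta}\le e^{\mathbb E\zeta^2}. \tag{4}
$$

### Proof of Theorem 1

Put $T=V/\delta$ and

$$
\xi_i=\int_{|t|\le T}\operatorname{sgn}(h)\,h_i,\qquad \bar\xi=\frac1n\sum_{i=1}^n\xi_i .
$$

The function $h$ is deterministic, so the $\xi_i$ are iid. By (3),

$$
\bar\xi\le\hat\omega\qquad\text{and}\qquad|\xi_i|\le2\min(R_i,T).
$$

By (3) and the inequality $(r-T)_+\le r^2/(4T)$,

$$
\omega-\mathbb E\xi_1=\int_{|t|>T}|h|\le2\,\mathbb E(R_1-T)_+\le\frac V{2T}=\frac\delta2 .
$$

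Take $\lambda=\delta/(16V)$, so that $|\lambda\xi_i|\le1/8$ and $\mathbb E(\lambda\xi_i)^2\le4\lambda^2V$. Markov's inequality and (4), applied to $\zeta=-\lambda\xi_i$, give

$$
\Pr(\hat\omega\le\omega-\delta)\le\Pr\Big(\bar\xi\le\mathbb E\xi_1-\frac\delta2\Big)\le\exp\Big(-\frac{n\lambda\delta}2+4n\lambda^2V\Big)=\exp\Big(-\frac{n\delta^2}{64V}\Big).\qquad\square
$$

### Proof of Theorem 2

Let $\delta=c_1n^{-c_2}$. If an active feature $k$ is discarded, then $\hat\omega_k<\delta\le\omega_k-\delta$ by (B1). Theorem 1 and a union bound over $\mathcal A$ give (2), and the convergence follows from $|\mathcal A|\le d$.

Condition (A0) holds in both (I) and (II). In case (I), $\log d=o(n^{1-2c_2})$ directly. In case (II), $\log d=O(\log n)=o(n^{1-2c_2})$, because $c_2<1/2$. $\square$

This completes the proof of the main theorem. The rest of the Appendix concerns overestimation.

### Proof of Theorem 3

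Fix $\delta>0$, and let $T\ge\delta$ be chosen below. Splitting the integral for $\hat\omega$ at $|t|=T$ and using (3), we get

$$
\hat\omega\le\omega+U+\frac{2B}n,\qquad\text{where}\quad U=\int_{|t|\le T}|\bar h-h|,\quad B=\sum_{i=1}^n(R_i-T)_+ .
$$

*Inside the window.* Put $\lambda=\delta/(8T)\le1$. Applying (4) to $\pm\lambda h_i(\mathbf u,t)$ gives $\mathbb Ee^{n\lambda|\bar h-h|}\le2e^{n\lambda^2}$ at every $(\mathbf u,t)$. The window has measure $2T$, so Jensen's inequality gives $\mathbb Ee^{n\lambda U/(2T)}\le2e^{n\lambda^2}$. By Markov's inequality,

$$
\Pr(U\ge\delta/2)\le2e^{n\lambda^2-n\lambda\delta/(4T)}=2e^{-n\delta^2/(64T^2)} .
$$

*Outside the window.* Suppose that $g:[0,\infty)\to[1,\infty)$ is increasing and that, for a constant $K$,

$$
g(x+y)\le g(x)g(y),\qquad \mathbb E\,g\big((R_1-T)_+\big)\le1+K/n. \tag{5}
$$

By independence, $\mathbb Eg(B)\le(1+K/n)^n\le e^K$. Applying Markov's inequality to the event $B\ge n\delta/4$ and adding the bound for $U$, we obtain

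$$
\Pr(\hat\omega\ge\omega+\delta)\le2e^{-n\delta^2/(64T^2)}+\frac{e^K}{g(n\delta/4)}. \tag{6}
$$

We now choose $g$ and $T$. In both cases $T\to\infty$, so $T\ge\delta$ for large $n$. All bounds are uniform in $k$.

*Case (I).* Put $a=1/(6M^\alpha)$, $g(x)=\exp(ax^\alpha)$ and $T=(a^{-1}\log n)^{1/\alpha}$, so that $g(T)=n$. Subadditivity of $x^\alpha$ gives the first part of (5). Together with convexity of the exponential and (A1), it also gives

$$
\mathbb Eg(R_1)^2\le\tfrac13\,\mathbb E\Big[2e^{(|X_k|/M)^\alpha}+e^{(\|\mathbf y\|_1/M)^\alpha}\Big]\le2 .
$$

Since $g(r)\ge n$ for $r\ge T$, we have $g((r-T)_+)\le1+g(r)^2/n$ for all $r\ge0$. Thus (5) holds with $K=2$, and (6) is $O(e^{-n^\beta})$ for every $\beta\in(0,\alpha)$. By hypothesis, $\log d=o(n^\beta)$ for some such $\beta$. Hence $d$ times the bound (6) is summable in $n$.

*Case (II).* Put $T=n^{1/q}$ and $g(x)=(1+x/T)^q$. The first part of (5) is immediate. The variable $R_1$ is a sum of $d_y+2$ absolute values, so (A2) gives $\mathbb ER_1^q\le K:=3M(d_y+2)^{q-1}$. The second part of (5) now follows from

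$$
g\big((r-T)_+\big)=\max(1,r^q/n)\le1+r^q/n .
$$

Since $q>2$ and $g(n\delta/4)\ge(\delta/4)^qn^{q-1}$, the bound (6) is $O(n^{1-q})$. After multiplication by $d$ it is $o(n^{-1-q\epsilon_0})$, which is summable.

*Conclusion.* In both cases $\log d=o(n)$, so $d$ times the bound in Theorem 1 is also summable. Therefore

$$
\sum_n\Pr\Big(\max_{k\le d}|\hat\omega_k-\omega_k|\ge\delta\Big)<\infty\qquad\text{for every }\delta>0 .
$$

The Borel–Cantelli lemma, applied for each rational $\delta>0$, gives $\max_k|\hat\omega_k-\omega_k|\to0$ almost surely. The empirical and population gaps differ by at most twice this maximum, so (B2) completes the proof. $\square$

### Example for Remark 1

Let $X_k$ be independent of a bounded response, with $\Pr(X_k>x)=x^{-q-1}$ for $x\ge1$. Then $\omega=0$, and the moment bounds in (A2) hold for a suitable $M$.

Put $D_i=\tilde X_{ik}-X_{ik}$ and $\kappa=\int|u_1|\,d\sigma(\mathbf u)>0$, where $u_1$ is the first coordinate of $\mathbf u$. Since $\int_{\mathbb R}h_i(\mathbf u,t)\,dt=u_1D_i$, (3) gives $\hat\omega\ge\kappa\,|n^{-1}\sum_iD_i|$. The $D_i$ are independent and symmetric, so

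$$
\Pr(\hat\omega\ge\delta)\ge\tfrac12\Pr(D_1\ge n\delta/\kappa)\ge\tfrac12\Pr(X_k\le2)\,(2+n\delta/\kappa)^{-q-1}.
$$

For fixed $\delta$, the right-hand side is of order $n^{-q-1}$.
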